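# Stable Linear Dynamical Systems Match the Spectral-Norm Error of PCA on Dissipative Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable Linear Dynamical System (LDS) is usually learned in three steps: PCA, a least-square fit, and a repair that restores stability. No system with $n$ states can regenerate a data matrix $Y$ with spectral-norm error below the PCA error $\sigma_{n+1}(Y)$. We prove that this bound is exactly the infimum of the simulation error over stable $n$-state systems whenever the data are *dissipative*, meaning that a linear system with a transition matrix of norm at most 1 could have produced them. The data may consist of any number of finite sequences with arbitrary known inputs. This non-convex problem is solved, to any tolerance, by a corrected least-square fit with an indefinite weight, followed by a Schur decomposition. For arbitrary data, an additional semidefinite program yields a stable $n$-state system whose error is, up to any tolerance, at most three times that of the best $n$-state system with an orthonormal measurement matrix and a transition matrix of norm at most 1. We also show that the exact result fails for every generating matrix of norm above 1, and that the optimal worst-case factor in squared Frobenius norm is $n+1$.

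## 1 Introduction

LDSs are a standard model for video and other high-dimensional time series. The subspace algorithm of [Doretto *et al.*, 2003] compresses the frames by PCA and fits a transition matrix to the compressed states by least squares. The fitted matrix can have eigenvalues outside the unit circle, in which case the synthesized sequence diverges.

Many remedies are available. They include zero-padding [Maciejowski, 1995], semidefinite programming [Lacy and Bernstein, 2002] and constraint generation [Siddiqi *et al.*, 2007]. Our starting point is [Huang *et al.*, 2016]. That paper writes the least-square solution as a compressed time shift multiplied by a factor determined by the last frame, and obtains stability by reweighting this factor. Later methods optimize over a parametrization of the stable matrices [Mamakoukas *et al.*, 2020] or project onto them through a Riccati equation [Jongeneel *et al.*, 2023].

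These methods choose the states first and the dynamics afterwards, and they do not optimize the sequence that the model generates. Yet generating sequences is a principal reason for wanting stability. Methods that address the simulation error directly use local optimization [Askham and Kutz, 2018] or convex upper bounds [Tobenkin *et al.*, 2017].

In this paper, we ask how much accuracy must be lost in passing from $n$ principal components to a stable system with $n$ states. PCA stores a free state for every frame, whereas an LDS must generate all later states from the first one. We show that for dissipative data, in the spectral norm, nothing is lost. Our construction keeps the two ingredients of [Huang *et al.*, 2016], a time shift and a correction for the end of the sequence. It applies them before reducing the dimension, and it uses a weight with both positive and negative eigenvalues.

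The closest earlier result is the Adamjan–Arov–Krein theorem [Adamjan *et al.*, 1971; Glover, 1984]; see [Unger and Gugercin, 2019] for its connection with optimal subspaces. It gives the corresponding equality for infinite, decaying impulse responses. Its proofs by indefinite inner products [Ball and Helton, 1983; Treil and Volberg, 1994] are the source of our invariant-subspace argument. For input-free data and diagonal weights, existence can also be approached through the weighted theorem of Treil and Volberg, by continuing the data and heavily discounting the continuation. We have not seen that consequence stated. Shifts defined only on a subspace appear in relaxed commutant lifting [Foias *et al.*, 2002], and the non-uniqueness of spectral-norm approximants, which we exploit, is studied in [van der Veen, 1996].

For finite records, Galerkin error estimates bound the simulation error by the PCA tail with problem-dependent constants [Kunisch and Volkwein, 2001]. For positive semidefinite Toeplitz matrices, [Kapralov *et al.*, 2023] obtain approximants that are themselves Toeplitz, at the cost of polylogarithmic factors in the rank. To our knowledge, no earlier learning method achieves the exact order, the exact PCA error and stability together on general finite dissipative records.

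Our contributions are the following. i) We determine the optimal spectral-norm simulation error on dissipative data and give a direct algorithm for it (Theorem 3). For a single input-free sequence, a slightly larger error also gives control of the whole synthesized future (Theorem 4). ii) We derive an approximation guarantee for arbitrary data (Theorem 5), and exact results for zero-padded Hankel matrices and for linear forecasts of stationary processes. iii) We prove that the norm condition and the Frobenius-norm bound are sharp. We also show that PCA followed by least squares can lose a factor of order $\sqrt\tau$ on a driven sequence of length $\tau$.

Section 2 sets up the problem, and Section 3 analyzes the weighted shift. Section 4 presents the main theorem and its consequences. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Linear Dynamical Systems

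The data are one or more finite sequences of frames $y_t\in\mathbb R^m$. All $N$ frames form the columns of $Y\in\mathbb R^{m\times N}$. Each transition between consecutive frames may carry a known input $u_t$, and these inputs form the columns of $U$. Let $E_0$ and $E_1$ be the 0–1 matrices, with one column per transition, that select its earlier and its later frame. For one sequence of length $\tau$, we have $YE_0=[y_1,\dots,y_{\tau-1}]$ and $YE_1=[y_2,\dots,y_\tau]$.

An LDS of order $r$ is the model

$$x_{t+1}=Ax_t+Bu_t,\qquad \hat y_t=Cx_t,\qquad x_t\in\mathbb R^r. \tag{1}$$

It is *stable* if its spectral radius satisfies $\rho(A)\le1$. A *simulation* is obtained by choosing one initial state for each sequence and running Eq. (1) without process noise. Equivalently,

$$\hat Y=CX,\qquad XE_1=AXE_0+BU. \tag{2}$$

Order zero means $\hat Y=0$. Singular values $\sigma_i$ are listed in decreasing order and are zero beyond the rank. The symbol $\dagger$ denotes the pseudo-inverse, and $\nu(H)$ is the number of negative eigenvalues of a symmetric matrix $H$.

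Let the columns of $\Omega$ be an orthonormal basis of $\ker U$, with $\Omega=I$ if there are no inputs. The matrices $D_0=E_0\Omega$ and $D_1=E_1\Omega$ have a common size $N\times d$ and orthonormal columns. For symmetric $H\in\mathbb R^{N\times N}$, define

$$\Delta(H)=D_0^THD_0-D_1^THD_1 .$$

Let $\Theta\succ0$ be the diagonal matrix that lists the position $1,2,\dots$ of each frame in its own sequence. Every transition increases the position by one, so

$$\Delta(I)=0,\qquad \Delta(\Theta)=-I. \tag{3}$$

### 2.2 Learning Stable LDSs

We call an error weight $W\succ0$ *admissible* if $\Delta(W)\preceq0$. The main example is $W=I$. Positive definite Toeplitz weights are admissible, as are positive diagonal weights that are nondecreasing along each sequence. The learning problem is

$$e_n(Y;W)=\inf\ \|(Y-\hat Y)W^{-1/2}\|_2, \tag{4}$$

where $\hat Y$ ranges over simulations of stable LDSs of order at most $n$. For $W=I$, this norm bounds the error of every individual frame. Since $\hat Y$ has rank at most $n$, the Eckart–Young theorem gives

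$$e_n(Y;W)\ge\sigma_{n+1}(YW^{-1/2}). \tag{5}$$

The data are *dissipative* if $YE_1=FYE_0+B^\circ U$ for some $B^\circ$ and some $F$ with $\|F\|_2\le1$. This includes energy-conserving dynamics. The condition can be tested without knowing $F$.

**Lemma 1.** *(a) Given $X$ and $A$, the recursion in Eq. (2) holds for some $B$ if and only if $XD_1=AXD_0$. One may then take $B=(XE_1-AXE_0)U^\dagger$. (b) The data are dissipative if and only if $\Delta(Y^TY)\succeq0$.*

*Proof.* A matrix has the form $BU$ exactly when it vanishes on $\ker U$, which proves (a). Hence the data are dissipative exactly when $YD_1=FYD_0$ with $\|F\|_2\le1$. This implies $\|YD_1\alpha\|\le\|YD_0\alpha\|$ for all $\alpha$, which is the stated inequality. Conversely, that inequality gives $\ker YD_0\subseteq\ker YD_1$. The matrix $F=YD_1(YD_0)^\dagger$ then satisfies $FYD_0=YD_1$ and $\|F\|_2\le1$. □

## 3 Spectral Radius Analysis of the Weighted Shift

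Throughout this section, $H$ is a symmetric $N\times N$ matrix such that

$$H\ \text{and}\ H_0=D_0^THD_0\ \text{are invertible},\qquad R=\Delta(H)\succ0. \tag{6}$$

We construct a matrix $Z$ that advances time, in the sense that $ZD_0=D_1$, and whose spectrum is controlled by the signature of $H$.

### 3.1 The Corrected Least-Square Shift

The weighted least-square formula gives the solution $D_1H_0^{-1}D_0^TH$ of $ZD_0=D_1$. For one input-free sequence and the weight $I$, this is the nilpotent shift that the zero-padding method of [Huang *et al.*, 2016] compresses to the PCA subspace. An indefinite weight requires a correction. The next theorem is an explicit finite-dimensional version of the extension arguments used in indefinite inner-product spaces [Azizov and Iokhvidov, 1989].

**Theorem 1.** *Under Eq. (6), there is a real matrix $Z$ with*

$$ZD_0=D_1,\qquad H-Z^THZ\succ0 .$$

*It differs from $D_1H_0^{-1}D_0^TH$ by a matrix of rank at most $N-d$. For one input-free sequence, $N-d=1$.*

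*Proof.* Since $H_0$ is invertible, $\ker(D_0^TH)$ is a complement of the range of $D_0$. The two spaces are orthogonal for the form $H$, so $H$ is nondegenerate on this complement. Choose a basis $[K_+,K_-]$ of the complement such that

$$[D_0,K_+,K_-]^TH[D_0,K_+,K_-]=\operatorname{diag}(H_0,I_a,-I_b). \tag{7}$$

By Sylvester's law of inertia, $b=\nu(H)-\nu(H_0)$.

Define

$$M=H+HD_1R^{-1}D_1^TH,\qquad \Phi=\begin{pmatrix}-R&D_1^TH\\ HD_1&H\end{pmatrix}. \tag{8}$$

The Schur complement of $-R$ in $\Phi$ is $M$. The Schur complement of $H$ is $-R-D_1^THD_1=-H_0$. Counting the negative eigenvalues of $\Phi$ in these two ways gives

$$d+\nu(M)=\nu(H)+d-\nu(H_0).$$

Thus $\nu(M)=b$, and we can choose $V\in\mathbb R^{N\times b}$ with $V^TMV=-2I_b$. Set

$$Z=D_1H_0^{-1}D_0^TH-VK_-^TH. \tag{9}$$

Eq. (7) gives $ZD_0=D_1$, $ZK_+=0$ and $ZK_-=V$. The correction has rank at most $b\le N-d$.

Write any vector as $p=D_0\alpha+K_+\beta+K_-\xi$. Then $Zp=D_1\alpha+V\xi$, and

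$$\begin{aligned}
p^T(H-Z^THZ)p
&=\alpha^TR\alpha-2\alpha^TD_1^THV\xi-\xi^TV^THV\xi+\|\beta\|^2-\|\xi\|^2\\
&=\|R^{1/2}\alpha-R^{-1/2}D_1^THV\xi\|^2-\xi^TV^TMV\xi+\|\beta\|^2-\|\xi\|^2\\
&=\|R^{1/2}\alpha-R^{-1/2}D_1^THV\xi\|^2+\|\beta\|^2+\|\xi\|^2 .
\end{aligned}$$

This is positive unless $p=0$. □

### 3.2 The Stable Part of the Spectrum

The classical inertia argument for the Stein equation now produces a stable state sequence.

**Theorem 2.** *Assume Eq. (6), and let $H$ have $r$ positive eigenvalues. There are $X\in\mathbb R^{r\times N}$ with orthonormal rows and $A\in\mathbb R^{r\times r}$ such that*

$$XD_1=AXD_0,\qquad \rho(A)<1,\qquad p^THp\le0\ \text{ for all }p\in\ker X .$$

*Proof.* Take $Z$ from Theorem 1 and put $P=H-Z^THZ\succ0$. If $Zp=\lambda p$ with $p\ne0$, then $(1-|\lambda|^2)p^*Hp=p^*Pp>0$, so $|\lambda|\ne1$. Hence $\mathbb R^N=\mathcal S\oplus\mathcal N$, where $\mathcal S$ and $\mathcal N$ are the real invariant subspaces for the eigenvalues inside and outside the unit circle. Telescoping gives

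$$p^THp=\sum_{k\ge0}(Z^kp)^TP(Z^kp)\quad(p\in\mathcal S),$$

$$p^THp=-\sum_{k\ge1}(Z^{-k}p)^TP(Z^{-k}p)\quad(p\in\mathcal N),$$

where the inverse is taken on $\mathcal N$. So $H$ is positive definite on $\mathcal S$ and negative definite on $\mathcal N$. These spaces are complementary, and therefore $\dim\mathcal S=r$.

Choose $X$ with orthonormal rows and kernel $\mathcal N$, and let $A=XZX^T$. The invariance of $\mathcal N$ gives $XZ=AX$. Thus $A$ represents $Z$ on $\mathbb R^N/\mathcal N$, so $\rho(A)<1$. Finally, $XD_1=XZD_0=AXD_0$. □

## 4 The Indefinite-Weight Method

### 4.1 Formulation

We choose the weight $H$ so that the inequality in Theorem 2 becomes the desired error bound.

**Theorem 3.** *For dissipative data, every admissible $W$ and every $n\ge0$,*

$$e_n(Y;W)=\sigma_{n+1}(YW^{-1/2}).$$

*The infimum is approached by systems with $\rho(A)<1$. If there are no inputs and every sequence has at least $n$ frames, it is attained by a system with $\rho(A)\le1$.*

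*Proof.* Let $\gamma=\sigma_{n+1}(YW^{-1/2})$. For $\delta>0$, put

$$H=Y^TY-\gamma^2W-\delta\Theta. \tag{10}$$

The matrix $Y^TY-\gamma^2W$ has at most $n$ positive eigenvalues, and hence so does $H$. Lemma 1(b), admissibility and Eq. (3) give $\Delta(H)\succeq\delta I$. The determinants of $H$ and $H_0$ are nonzero polynomials in $\delta$, because $\Theta$ and $D_0^T\Theta D_0$ are positive definite. Therefore Eq. (6) holds for all but at most $2N$ values of $\delta$.

Theorem 2 and Lemma 1(a) give a state sequence $X$ of order $r\le n$ with $\rho(A)<1$. Set

$$C=YW^{-1}X^T(XW^{-1}X^T)^{-1}. \tag{11}$$

Then $(Y-CX)W^{-1/2}=YW^{-1/2}\Pi$, where $\Pi$ is the orthogonal projector onto $W^{1/2}\ker X$. Every $p\in\ker X$ satisfies $\|Yp\|^2\le\gamma^2p^TWp+\delta p^T\Theta p$. Consequently,

$$\|(Y-CX)W^{-1/2}\|_2^2\le\gamma^2+\delta\,\|W^{-1/2}\Theta W^{-1/2}\|_2. \tag{12}$$

Letting $\delta\to0$ and using Eq. (5) proves the equality.

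For attainment, let $\delta\to0$ along a sequence on which $r$ is constant. The case $r=0$ is immediate. Otherwise, the matrices $X$ are bounded, and so are $C=(CX)X^T$, by Eq. (12). It remains to bound $\|A\|_2=\|AX\|_2$.

Write the characteristic polynomial of $A$ as $z^r+\sum_{i<r}c_iz^i$. Stability gives $\sum_i|c_i|\le2^r$. If $x_t$ is not the last state of its sequence, then $Ax_t$ is another column of $X$. If $x_\tau$ is the last state, then $\tau\ge r$, and the Cayley–Hamilton theorem gives

$$Ax_\tau=A^rx_{\tau-r+1}=-\sum_{i<r}c_i\,x_{\tau-r+1+i}.$$

Every column of $AX$ therefore has norm at most $2^r$. A subsequence of $(A,C,X)$ converges. Its limit satisfies Eq. (2), has $\rho(A)\le1$, and has error $\gamma$. □

**Remark 1.** The theorem covers centered data. Subtracting a fixed vector from every frame preserves dissipativity once a constant input is added. When $\rho(A)<1$, a translation of the state turns that constant input into an output offset.

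**Remark 2.** The first component that PCA discards contains the optimal eigenvalues. Consider one input-free dissipative sequence of length $\tau>n\ge1$, with $W=I$ and $\sigma_n>\sigma_{n+1}$. An optimal system then has order exactly $n$. Let $q$ be its characteristic polynomial, and identify $p\in\mathbb R^\tau$ with $\sum_tp_tz^{t-1}$. The multiples of $q$ form a subspace of codimension $n$ on which $\hat Yp=0$, and hence $\|Yp\|\le\sigma_{n+1}\|p\|$. This subspace meets the span of the right singular vectors $v_1,\dots,v_{n+1}$ in a nonzero vector, which can only be a multiple of $v_{n+1}$. So $q$ divides the polynomial $v_{n+1}$.

### 4.2 Algorithm

Algorithm 1 collects the construction. It uses a fixed number of standard dense factorizations, of size at most $N$ once $Y^TY$ and $U^TU$ are formed. There is no initialization or local search. The guarantee in Eq. (12) is for exact arithmetic.

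**Algorithm 1** Learning a stable LDS with an indefinite weight

*Input:* dissipative data $(Y,U)$, an admissible $W$, an order $n$, and $\delta>0$.

1. Form $H$ by Eq. (10). Decrease $\delta$ if $H$ or $H_0$ is singular.
2. Diagonalize $H$ on $\ker(D_0^TH)$ to obtain $K_-$.
3. Form $M$ by Eq. (8), and scale its negative eigenvectors to obtain $V$.
4. Form $Z$ by Eq. (9).
5. Compute a real Schur decomposition of $Z$, with the eigenvalues outside the unit circle first. Take the remaining Schur vectors as the rows of $X$.
6. Return $A=XZX^T$, $B$ from Lemma 1(a), $C$ from Eq. (11), and the initial states in $X$.

### 4.3 Long-Run Synthesis

The condition $\rho(A)\le1$ still permits polynomial growth and very large transients. The freedom to choose $W$ lets us control both without adding states.

**Theorem 4.** *Let $y_1,\dots,y_\tau$ be one input-free dissipative sequence, $1\le n<\tau$ and $0<\varepsilon\le1$. There is a stable LDS of order at most $n$ whose infinite simulation $\hat y_1,\hat y_2,\dots$ is bounded and satisfies*

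$$\|Y-[\hat y_1,\dots,\hat y_\tau]\|_2\le\sqrt{1+\varepsilon}\;\sigma_{n+1}(Y).$$

*Moreover, for every unit vector $v$ and every $T=2^j\tau$ with $j\ge1$,*

$$\Big(\frac1T\sum_{t\le T}(v^T\hat y_t)^2\Big)^{1/2}\le\frac{j+2}{\sqrt\varepsilon}\,\|y_1\|. \tag{13}$$

*Proof.* Continue the sequence with the contraction $F$ constructed in Lemma 1, so that $\|y_t\|\le\|y_1\|$ for all $t$. Write $\sigma=\sigma_{n+1}(Y)$. If $\sigma=0$, the restriction of $F$ to the column space of $Y$ is the required system. Assume that $\sigma>0$.

Let $Y_j$ contain the frames with $2^{j-1}\tau<t\le2^j\tau$. In a diagonal matrix $W$, give the observed frames the entry 1 and the frames of $Y_j$ the entry

$$w_j=\frac{j(j+1)\,2^{j-1}\tau\|y_1\|^2}{\varepsilon\sigma^2}.$$

Since $\sigma^2\le\tau\|y_1\|^2$, the entries are nondecreasing, so $W$ is admissible. Also $\sum_j\|Y_j\|_2^2/w_j\le\varepsilon\sigma^2$. By Weyl's inequality, for each $J$, the $(n+1)$-st singular value of $[Y,Y_1/\sqrt{w_1},\dots,Y_J/\sqrt{w_J}]$ is at most $\sqrt{1+\varepsilon}\,\sigma$.

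Theorem 3 gives a stable system with at most this weighted error, which implies the first bound. On the first $T=2^j\tau$ frames, with $j\le J$, its squared unweighted error is at most

$$(1+\varepsilon)\sigma^2w_j\le j(j+1)T\|y_1\|^2/\varepsilon .$$

Together with $\|[y_1,\dots,y_T]\|_2\le\sqrt T\|y_1\|$, this proves Eq. (13) for $j\le J$.

Now let $J\to\infty$. Each simulation obeys a monic scalar recurrence of degree $n$ whose roots lie in the closed unit disc. Its coefficients and its first $n$ frames are bounded independently of $J$. Along a subsequence, the simulations therefore converge frame by frame to a solution of such a recurrence. A companion matrix realizes this limit as a stable LDS of order $n$, and both bounds pass to the limit.

Finally, an unbounded output of a stable LDS contains a term $t^k\lambda^t$ with $k\ge1$ and $|\lambda|=1$. Its root mean square then grows at least linearly in $T$, contrary to Eq. (13). □

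### 4.4 General Data

For arbitrary data and $n<N$, let $\Pi_n$ project onto the span of the last $N-n$ right singular vectors of $Y$. Consider the semidefinite program in the variables $G$ and $\gamma^2$:

$$\gamma_*^2=\inf\ \gamma^2\quad\text{s.t.}\quad G\succeq Y^TY,\quad\Delta(G)\succeq0,\quad\Pi_nG\Pi_n\preceq\gamma^2I. \tag{14}$$

It is feasible, since $G=\|Y\|_2^2I$ satisfies the first two constraints.

**Theorem 5.** *From any feasible point of Eq. (14), Algorithm 1 yields stable systems of order at most $n$ with $\|Y-\hat Y\|_2\le\gamma+o(1)$ as $\delta\to0$. The optimal value satisfies the following bounds.*

*(a) Suppose $\|Y-Y^\circ\|_2\le\eta$, where $Y^\circ E_1=FY^\circ E_0+B^\circ U$ and $F^TPF\preceq P$ for some $I\preceq P\preceq\kappa^2I$. Then*

$$\gamma_*\le\kappa\,\sigma_{n+1}(Y)+(1+\kappa)\eta .$$

*(b) $\gamma_*\le3\|Y-Y^\circ\|_2$ for every simulation $Y^\circ$ of order at most $n$ with $C^TC=I$ and $\|A\|_2\le1$.*

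*Proof.* For feasible $(G,\gamma)$, the matrix $G^{1/2}$ is dissipative by Lemma 1. The min–max principle gives $\sigma_{n+1}(G^{1/2})\le\gamma$. Run Algorithm 1 on $G^{1/2}$ with $W=I$, keep its states $X$, and use $C=YX^T$. Since $Y^TY\preceq G$,

$$\|Y(I-X^TX)\|_2\le\|G^{1/2}(I-X^TX)\|_2\le\gamma+o(1).$$

For (a), take $\alpha>0$ and

$$G=(1+\alpha)Y^{\circ T}PY^\circ+(1+\alpha^{-1})\eta^2I .$$

The inequality $\|Yp\|\le\|Y^\circ p\|+\eta\|p\|$ gives $G\succeq Y^TY$. By Eq. (3),

$$\Delta(G)=(1+\alpha)(Y^\circ D_0)^T(P-F^TPF)(Y^\circ D_0)\succeq0 .$$

A unit vector $p$ in the range of $\Pi_n$ has $\|Y^\circ p\|\le\sigma_{n+1}(Y)+\eta$. Therefore

$$\gamma_*^2\le(1+\alpha)\kappa^2(\sigma_{n+1}(Y)+\eta)^2+(1+\alpha^{-1})\eta^2 .$$

Taking the infimum over $\alpha$ proves (a). For (b), apply (a) with $F=CAC^T$, $\kappa=1$ and $\eta=\|Y-Y^\circ\|_2$, and note that $\sigma_{n+1}(Y)\le\eta$. □

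The algorithm needs neither $\kappa$ nor $\eta$. The norm constraint in (b) is the one used by [Lacy and Bernstein, 2002], although the system we return is only guaranteed to be stable.

A simple model of a dynamic texture with many pixels is nearly dissipative, whatever its temporal spectrum.

**Corollary 1.** *Let the rows of $Y\in\mathbb R^{m\times\tau}$ be independent copies of a zero-mean stationary Gaussian sequence, and suppose that $\varepsilon=2\sqrt{\tau/m}<1$. With probability at least $1-2e^{-\tau/2}$, we have $\gamma_*\le\frac{1+\varepsilon}{1-\varepsilon}\sigma_{n+1}(Y)$ for every $n<\tau$.*

*Proof.* Write $Y=\Gamma\Sigma^{1/2}$, where $\Sigma$ is Toeplitz and $\Gamma$ is standard Gaussian. With probability at least $1-2e^{-s^2/2}$, all singular values of $\Gamma$ lie within $\sqrt\tau+s$ of $\sqrt m$ [Davidson and Szarek, 2001]. Take $s=\sqrt\tau$ and $G=m(1+\varepsilon)^2\Sigma$. Then $\Delta(G)=0$ and $Y^TY\preceq G\preceq\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^2Y^TY$. □

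In two further settings, dissipativity holds automatically. Let $O_L(A,C)$ be the observability matrix that stacks $C,CA,\dots,CA^{L-1}$. For a sequence of length $\tau\ge L$, let $\mathcal H$ be the Hankel matrix whose $t$-th column stacks $y_t,\dots,y_{t+L-1}$, for $t\le\tau-L+1$. Let $\mathcal H_{zp}$ contain these columns for all $t\le\tau$, with $y_t=0$ for $t>\tau$.

**Corollary 2.** *For every sequence,*

$$\inf\|\mathcal H_{zp}-O_L(A,C)\,\Xi\|_2=\sigma_{n+1}(\mathcal H_{zp}),$$

*where the infimum is over stable $(A,C)$ of order at most $n$ and arbitrary $\Xi$. For the unpadded matrix $\mathcal H$, the corresponding infimum at order $n+L-1$ is at most $\sigma_{n+1}(\mathcal H)$.*

*Proof.* The columns of $\mathcal H_{zp}^T$ are indexed by a pixel and a lag. Increasing the lag applies the nilpotent shift on $\mathbb R^\tau$, which has norm at most 1. These columns thus form $m$ input-free sequences of length $L$ generated by one contraction. Apply Theorem 3 and transpose. For the second claim, $\mathcal H_{zp}$ has $L-1$ more columns than $\mathcal H$, so $\sigma_{n+L}(\mathcal H_{zp})\le\sigma_{n+1}(\mathcal H)$. Apply the first claim at order $n+L-1$ and delete the extra columns. □

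Here each window has its own initial state, a column of $\Xi$. For $L=2$, the error measures reconstruction of the current frame and prediction of the next one jointly. For this error, one extra state lets a stable LDS match the best unconstrained rank-$n$ code on any sequence.

Next, let $(y_t)$ be a zero-mean weakly stationary process. Let $f$ stack $y_1,\dots,y_L$, and assume that $\Sigma=\operatorname{Cov}(f)\succ0$. Let $\hat f$ be the best linear forecast of $f$ from the past $y_0,y_{-1},\dots$, and put $G=\operatorname{Cov}(\hat f)$. The numbers $\varrho_i=\sigma_i(G^{1/2}\Sigma^{-1/2})$ are the canonical correlations between $f$ and the past [Akaike, 1975].

**Corollary 3.** *For every $\gamma>\varrho_{n+1}$, there are a stable pair $(A,C)$ of order at most $n$ and a state $\xi$, linear in the past, such that $O=O_L(A,C)$ satisfies*

$$\operatorname{Cov}(f-O\xi)\preceq\operatorname{Cov}(f-\hat f)+\gamma^2\Sigma .$$

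*For $0\le\gamma<\varrho_{n+1}$, this is impossible even if $O$ is an arbitrary matrix with $n$ columns.*

*Proof.* Index the coordinates of $f$ as $m$ sequences of length $L$. Stationarity gives $\Delta(\Sigma)=0$. Postponing a target by one step is equivalent to removing the latest observation, which cannot increase the variance of its forecast. Hence $\Delta(G)\succeq0$.

Theorem 3, applied to $G^{1/2}$ with $W=\Sigma$, gives $O$ and $K$ with $\|(G^{1/2}-KO^T)\Sigma^{-1/2}\|_2\le\gamma$. Put $\zeta=(G^{1/2})^\dagger\hat f$ and $\xi=K^T\zeta$. Then $\hat f=G^{1/2}\zeta$ and $\operatorname{Cov}(\zeta)\preceq I$, so $\operatorname{Cov}(\hat f-O\xi)\preceq\gamma^2\Sigma$. The claim follows because $f-\hat f$ is uncorrelated with the past.

Conversely, the stated inequality gives $p^TGp\le\gamma^2p^T\Sigma p$ on $\ker O^T$. This subspace has codimension at most $n$, so $\gamma\ge\varrho_{n+1}$. □

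## 5 Sharpness and Comparisons

All comparisons in this section are analytic, and $W=I$ throughout.

### 5.1 The Norm Condition

**Proposition 1.** *A square matrix $F$ satisfies $\|F\|_2\le1$ if and only if $e_n(Y;I)=\sigma_{n+1}(Y)$ for all $n$ and all data generated by $F$.*

*Proof.* One direction is Theorem 3. For the other, choose $v$ with $\|Fv\|>\|v\|$, and take the input-free sequence $Y=[v,Fv]$. Let $G=Y^TY$ and let $\lambda=\sigma_2(Y)^2$ be its smallest eigenvalue.

A stable simulation of order at most one annihilates $p=(-a,1)^T$ for some $|a|\le1$, so its error is at least $\|Yp\|/\|p\|$. If $e_1(Y;I)=\sigma_2(Y)$, compactness gives such a $p$ with $Gp=\lambda p$. This equation implies $(G_{11}-\lambda)a^2=G_{22}-\lambda$, which contradicts $G_{22}>G_{11}\ge\lambda$. □

### 5.2 The Frobenius Norm

The passage from spectral to Frobenius error below follows an argument in [Kapralov *et al.*, 2023].

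**Proposition 2.** *For dissipative data and $k\ge n\ge1$, stable simulations of order at most $k$ satisfy*

$$\inf\|Y-\hat Y\|_F^2\le\frac{k+1}{k+1-n}\sum_{i>n}\sigma_i(Y)^2 .$$

*For $k=n$, the factor $n+1$ cannot be improved, even for one input-free sequence and even if unstable systems are allowed.*

*Proof.* At order $k$, Algorithm 1 leaves a residual $Y\Pi$, where $\Pi$ is an orthogonal projector. Its $i$-th singular value is at most $\min(\sigma_i,\sigma_{k+1}+o(1))$. The squared error is therefore at most $n\sigma_{k+1}^2+\sum_{i>n}\sigma_i^2+o(1)$. The bound follows from $(k+1-n)\sigma_{k+1}^2\le\sum_{i>n}\sigma_i^2$.

For sharpness, let $h_{n-1}=1$, $h_{2n}=\varepsilon$, and $h_l=0$ otherwise. Put $Y=(h_{i+j})_{0\le i,j\le2n}$. Its columns are generated by the nilpotent shift. If $J$ is the $n\times n$ reversal matrix, then

$$Y=\begin{pmatrix}J&0&\varepsilon J\\0&\varepsilon&0\\\varepsilon J&0&0\end{pmatrix}.$$

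Replacing the middle entry by 0 and the last diagonal block by $\varepsilon^2J$ gives a matrix of rank $n$. Hence $\sum_{i>n}\sigma_i^2\le\varepsilon^2+n\varepsilon^4$.

Any simulation of order at most $n$ obeys a scalar recurrence with coefficients $(q_0,\dots,q_{n-1},1)$. Let the columns of $Q\in\mathbb R^{(2n+1)\times(n+1)}$ be the shifts of this vector, so that $\hat YQ=0$. The first column of $YQ$ begins with $q_{n-1},\dots,q_0$, and its $n+1$ entries with $i+j=n$ equal $\varepsilon$. Thus

$$\|YQ\|_F^2\ge s:=\sum_{l<n}q_l^2+(n+1)\varepsilon^2 .$$

By the Cauchy–Schwarz inequality,

$$\|Q\|_2^2\le\Big(1+\sum_{l<n}|q_l|\Big)^2\le s\Big(n+\frac1{(n+1)\varepsilon^2}\Big).$$

It follows that

$$\|Y-\hat Y\|_F^2\ge\frac{\|YQ\|_F^2}{\|Q\|_2^2}\ge\frac{(n+1)\varepsilon^2}{1+n(n+1)\varepsilon^2}.$$

The ratio of this bound to $\varepsilon^2+n\varepsilon^4$ tends to $n+1$ as $\varepsilon\to0$. □

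### 5.3 Comparison with PCA Followed by Least Squares

With inputs, the usual procedure regresses each PCA state on the previous state and the input. Its result can be far from optimal even when it is already stable. A repair that leaves stable solutions unchanged then has no effect.

**Proposition 3.** *Let $\tau\equiv1\pmod4$ and $\tau>48^2$. There is a dissipative sequence of length $\tau$ in $\mathbb R^2$, with one scalar input, on which rank-one uncentered PCA followed by least squares returns a stable system with error at least $(\sqrt\tau/48)\,e_1(Y;I)>0$, for every initial state.*

*Proof.* Write $\tau=2k+1$, with $k$ even, and let $\alpha=\sqrt{1-1/\tau}$. Define $y_t=(a_t,b_t)^T$, where $b_t=1$ for even $t$ and $b_t=0$ for odd $t$, and

$$a_{t+1}=\alpha a_t+\tau^{-1/2}b_t,\qquad b_{t+1}=u_t .$$

The transition matrix has norm 1. Choose $a_1$ so that the numbers $c_j=a_{2j}$, $1\le j\le k$, sum to zero. The two rows of $Y$ are then orthogonal.

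Solving the recursion gives $c_j=\alpha\sqrt\tau-\Lambda\alpha^{2j}$, and the zero sum forces $\Lambda\ge\alpha\sqrt\tau$. Hence

$$c_{j+1}-c_j\ge\frac{\alpha^\tau}{\sqrt\tau}\ge\frac1{2\sqrt\tau}.$$

Pairing $j$ with $j+k/2$ gives $\sum_j|c_j|\ge k^2/(8\sqrt\tau)$. The positive and negative parts of $(c_j)$ have equal mass, so each has Euclidean norm at least

$$\frac{k^{3/2}}{16\sqrt\tau}\ge\frac{\sqrt\tau}{48}\sqrt k. \tag{15}$$

In particular, $\|a\|>\|b\|=\sqrt k$. The PCA state is therefore $a_t$, and Theorem 3 gives $e_1(Y;I)=\sqrt k$.

Over $1\le t<\tau$, the sequence $b_t$ is orthogonal to both regressors $a_t$ and $u_t$, which are linearly independent. Least squares thus returns $A=\alpha$ and $B=0$. The first coordinate of every simulation of this system has constant sign, so its error is at least the quantity in Eq. (15). □

## 6 Conclusion

On finite dissipative data, requiring a low-rank approximation to be generated by a stable LDS does not increase the infimum of its spectral-norm error. A least-square shift with an indefinite weight finds the states and the dynamics together. The same construction gives controlled long-run synthesis, an approximation guarantee for arbitrary data, and optimal stable observability matrices.

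These results concern simulation error with freely chosen states. They do not solve the constrained one-step problem with the PCA states held fixed, and we have not studied rounding errors or performance on benchmark videos. It remains open here whether the learned system can also be made a contraction with an orthonormal measurement matrix at the cost of only a constant factor.
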